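\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\avg}{\operatorname*{avg}}

\title{A Logarithmic Window for Uniqueness and Spontaneous Seasonality in Infinite Order Beta Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Beta AR($p$) model is stationary and strong mixing for every finite $p$, however large its coefficients $\varphi_j$ are. We ask how fast the coefficients must decay for this to remain true when $p=\infty$. Let the $x$-link be continuous, and let the exogenous variable be a bounded, uniformly ergodic Markov process with a continuous transition density. We prove that the model has a unique solution, which is stationary and strong mixing, whenever $\varphi_j=O(j^{-3/2}(\log j)^a)$ with $a<1/2$. This goes beyond the variation rate $n^{-1/2}$ at which the general theory of chains of infinite order stops. A fixed power of the logarithm is enough to destroy the conclusion. Suppose the $x$-link is also Lipschitz, nondecreasing and nonconstant. For an absolute constant $a_0$ and almost every frequency, we construct coefficients $\varphi_j=O(j^{-3/2}(\log j)^{a_0})$ for which every stationary solution has a spectral line at that frequency. Without the exogenous variable, the same decay allows a continuum of ergodic stationary solutions. Both results also hold for binary logit and probit autoregressions. The critical power lies in $[1/2,a_0]$; its exact value is not determined.
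\end{abstract}

\section{Introduction}
\label{sec:intro}
A sequential change-point procedure compares new observations with an in-control law. For this to make sense, the in-control model must determine one law, and the data must forget their starting values. In \cite{LA24} and \cite{LA25}, the authors introduce the generalized Beta AR($p$) model for compositional time series and monitor it. In \cite{LA25}, they show that it is stationary, ergodic and strong mixing for every finite order, with no restriction on the coefficients. Their argument gives no control as the order grows. Whether the conclusion survives at arbitrarily high order is a question about the model with $p=\infty$. Two types of conditions are available for such models, contraction conditions and variation conditions.

Contraction conditions require the total effect of the past to be small, as in \cite{FM} and \cite{DW}. They allow slowly decaying coefficients. However, they bound $\sum_j|\varphi_j|$, which is the kind of restriction that the finite order theory avoids.

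Variation conditions concern the largest effect $\mathrm{var}_n$ of the observations more than $n$ steps back. For an autoregression, $\mathrm{var}_n$ is of order $\sum_{j>n}|\varphi_j|$. Summable variations give uniqueness \cite{DF}; see \cite{FT} for compositional models. For finite alphabets, this is weakened to square summability in \cite{JO} and to $\mathrm{var}_n=o(n^{-1/2})$ in \cite{JOP}. The best result we know is in \cite{BCJO}, where the authors require $\limsup\sqrt n\,\mathrm{var}_n<2$ for the logarithm of the transition probability. For regularly decaying coefficients, these conditions stop at a small multiple of $j^{-3/2}$.

In the opposite direction, a positive continuous kernel with several stationary laws is constructed in \cite{BK}. In \cite{BHS}, this is done with variations in $\ell^{2+\epsilon}$. In \cite{BCJO}, that example is modified to produce a hidden period two. None of these kernels has a linear predictor. In \cite{Hulse}, the author obtains non-uniqueness for a logit autoregression. In \cite{GGT}, the authors ask whether an attractive binary autoregression can have several stationary laws when its variations lie in some $\ell^p$.

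In this work, we show that the boundary for autoregressions with coefficients of arbitrary sign is $j^{-3/2}$ times a positive, finite power of $\log j$. Under Assumption \ref{as:W} below, uniqueness and strong mixing hold for all powers less than $1/2$. For Lipschitz, nondecreasing and nonconstant $x$-links, mixing can fail at a fixed larger power, because the process develops a permanent seasonal cycle with no seasonal input. Our examples use both signs, so they do not settle the attractive case in \cite{GGT}.

The uniqueness proof rests on a memory bound. To keep a weak signal from the remote past alive, the process must add up $n$ small effects almost without loss. This takes about $\log n$ units of information, and a linear predictor with our decay carries fewer. The idea is suggested by the memory lower bound for the coin problem in \cite{BGW}, although we use no result from that work. We bound information by quantization, in the manner of \cite{YB}. The counterexample is built scale by scale, as are those in \cite{BK} and \cite{BHS}. Its mechanism is the locking of an oscillator to a weak signal \cite{Adler}, which we analyze by phase reduction \cite{Kuramoto} and perturbed test functions \cite{Kushner}.

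In Section \ref{sec:model}, we specify the model. In Section \ref{sec:unique}, we prove uniqueness and strong mixing. In Section \ref{sec:season}, we construct the seasonal models. In Section \ref{sec:monitor}, we give the consequences for change-point detection. The longer proofs are in the Appendix.

\section{Generalized Beta AR($\infty$) Model}
\label{sec:model}
\subsection{Model Specification}
Fix $\tau>0$. Denote by $Q_\eta$ the law $\mathrm{Beta}(\tau\mu,\tau(1-\mu))$ with $\mu=1/(1+e^{-\eta})$. Let $\F_t=\sigma(X_s,W_s:s<t)$. The model is
\begin{equation}
\label{eq:model}
X_t\mid \F_t,W_t\sim Q_{\eta_t},\qquad
\eta_t=\varphi_0+\sum_{j\ge1}\varphi_jY_{t-j}+\sum_{j=0}^q\beta_jW_{t-j},\qquad Y_t=\mathcal A(X_t),
\end{equation}
where $\sum_j|\varphi_j|<\infty$. We write $r_u=\sum_{j>u}|\varphi_j|$.

\begin{assumption}
\label{as:W}
(a) The $x$-link $\mathcal A:[0,1]\to[-1,1]$ is continuous.\\
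(b) $W_t$ takes values in a compact interval. For some $l\ge\max(q,1)$, its conditional density given $\F_t$ is a continuous function of $(W_t,\dots,W_{t-l})$. The Markov chain $(W_t,\dots,W_{t-l+1})$ is uniformly ergodic.
\end{assumption}

The exogenous variable may also be absent. A \emph{solution} is a process indexed by $\mathbb Z$ with the conditional laws above. Solutions with the same law are identified.

\subsection{Properties of the Generalized Beta AR($\infty$) Model}
Throughout, all predictors lie in a fixed compact interval. The constants $c,C>0$ may depend on this interval and on the other fixed features of the model.

\begin{lemma}
\label{lem:LR}
(a) The ratio $\Lambda_\zeta=dQ_{\eta+\zeta}/dQ_\eta$ is holomorphic in $|\zeta|\le c$. Under $Q_\eta$, it satisfies $\E\Lambda_\zeta=1$ and $\E|\Lambda_\zeta-1|^4\le C|\zeta|^4$.\\
(b) Suppose the predictors of two processes differ by $\delta_t$ when evaluated on the same path. Then the Kullback--Leibler divergence between their laws is at most $C\,\E\sum_t\delta_t^2$.\\
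(c) If $\delta$ is deterministic and $\|\delta\|_{\ell^2}\le c$, the likelihood ratio martingale satisfies
\[
\|Z_t-Z_s\|_4\le C\Big(\sum_{s\le u<t}\delta_u^2\Big)^{1/2}.
\]
If $|f|\le1$ depends on finitely many coordinates, the $j$th derivative of $\delta\mapsto\E_\delta f$ has norm at most $C_j$ as a multilinear form on $\ell^2$.
\end{lemma}
\begin{proof}
The Beta density gives $|\Lambda_\zeta(x)-1|\le C|\zeta|(1+|\mathrm{logit}\,x|)e^{C|\zeta||\mathrm{logit}\,x|}$. Since $\mathrm{logit}\,X$ has a uniformly bounded exponential moment, (a) follows. The one-step divergence is then at most $C\delta_t^2$, and the chain rule gives (b).

By (a), $\E\Lambda_\zeta^4\le1+C\zeta^2$ for real $\zeta$. Hence $\|Z_t\|_4\le C$, and Burkholder's inequality \cite{Burk} gives the first part of (c). For complex $\delta$, we have $\E|Z_t|^2\le\exp(C\|\delta\|_{\ell^2}^2)$. Cauchy's estimates and polarization give the second part.
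\end{proof}

We combine (b) with the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ for the total variation distance; see \cite{Tsy}.

\begin{lemma}
\label{lem:exist}
Under Assumption \ref{as:W}, a stationary solution exists.
\end{lemma}
\begin{proof}
The infinite past is a weak Feller Markov chain on a compact product space. It therefore has an invariant law.
\end{proof}

\begin{remark}
Theorems \ref{th:unique} and \ref{th:season} use only two properties of the Beta family. One is Lemma \ref{lem:LR}. The other, used only in Theorem \ref{th:season}, is that the derivative of $\eta\mapsto\int\mathcal A\,dQ_\eta$ is positive and $O(e^{-|\eta|})$. Both theorems therefore hold for binary logit and probit autoregressions.
\end{remark}

\section{Uniqueness and Strong Mixing}
\label{sec:unique}
\subsection{The Main Result}

\begin{assumption}
\label{as:decay}
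For some $C_\varphi<\infty$ and $0\le a<1/2$, we have $|\varphi_j|\le C_\varphi\,j^{-3/2}(\log(j+1))^a$ for all $j\ge1$.
\end{assumption}

\begin{theorem}
\label{th:unique}
Under Assumptions \ref{as:W} and \ref{as:decay}, model (\ref{eq:model}) has exactly one solution. It is stationary and absolutely regular, hence strong mixing and ergodic. Moreover, for every $p\ge1$ and $A>0$, the conditional laws of $(X_t,W_t)_{n\le t<n+p}$ given any two pasts before time $0$ are within $C_{p,A}(\log n)^{-A}$ in total variation.
\end{theorem}

\subsection{Information and Influence}
Conditioning on the past and on the path of $\{W_t\}$ gives a process $X_0,X_1,\dots$ with
\[
\eta_t=h_t+\sum_{0\le s<t}\varphi_{t-s}Y_s,
\]
where $h$ is deterministic. We call this a \emph{driven chain}. It remains a driven chain after conditioning on an initial segment. For driven chains, $\F_t=\sigma(X_s:0\le s<t)$, which is trivial for $t\le0$. Denote mutual information by $\mathcal I$.

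The first estimate says that a driven chain carries $o(\log n)$ units of information over a horizon $n$.

\begin{lemma}
\label{lem:info}
Under Assumption \ref{as:decay}, every driven chain satisfies, for $k\ge2$ and $L\le2^k$,
\[
\frac1L\sum_{t<L}\mathcal I(X_{[0,t)};X_{[t,L)})\le Ck^{a+1/2}\log k .
\]
\end{lemma}
The proof is in Appendix 1.

The second estimate concerns the influence of single observations on a later event. Orthogonality bounds the average of $n$ such influences by $n^{-1/2}$. We gain every power of $\log n$ over this bound.

\begin{proposition}
\label{pr:infl}
Let Assumption \ref{as:decay} hold, and let $A>0$. Consider a driven chain, $n=2^k$ with $k\ge1$, and a function $|f|\le1$ of finitely many $X_t$ with $t\ge n$. Put $M_t=\E(f\mid\F_t)$ and $d_t=M_{t+1}-M_t$. Then
\[
\Big(\frac1n\sum_{t<n}\E|d_t|^{3/2}\Big)^{2/3}\le C_A\,n^{-1/2}k^{-A}.
\]
The constant depends on the chain only through $\tau$, $C_\varphi$, $a$ and the range of the predictor.
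\end{proposition}
The proof is in Appendix 2.

\begin{proof}[Proof of Theorem \ref{th:unique}]
Fix $p$. Let $\epsilon_n$ be the supremum of the difference between the expectations of $f(X_n,\dots,X_{n+p-1})$ under two pasts of $X$. The supremum is over all $|f|\le1$, all pairs of pasts and all common paths of $W$.

Suppose first that the pasts agree in their last $L$ entries. The two driving sequences differ by at most $2r_{t+L}$ at time $t$. Interpolate linearly between them. The derivative $\partial\E f/\partial h_t$ is the covariance of $d_t$ with the score at time $t$, so it is at most $C\|d_t\|_{3/2}$ in absolute value. After conditioning, Proposition \ref{pr:infl} applies to every window of length $2^k$ inside $[0,n)$. Thus the two expectations differ by at most
\[
C_A\sum_{k\ge0}r_{L+2^k-1}2^{k/2}(k+1)^{-A}+Cp\,r_L\le C_{p,A}(\log L)^{2-A}=:\epsilon(L),
\]
where we take $A>2$.

By Lemma \ref{lem:LR}(b), chains with arbitrary pasts can be made to agree for $L$ steps with probability $c_L=\exp(-C(\log L)^2)$. Therefore
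\[
\epsilon_n\le(1-c_L)\epsilon_{n-L}+c_L\epsilon(L),\qquad\text{and so}\qquad
\epsilon_n\le2(1-c_L)^{\lfloor n/L\rfloor}+\epsilon(L).
\]
Take $L=\lceil\exp((\log n)^{1/3})\rceil$. Then $\epsilon_n$ decays faster than every power of $\log n$. Two exogenous paths can be coupled to agree from time $n/2-l$ on, except with exponentially small probability. This proves the last assertion. Uniqueness follows by moving the starting time to $-\infty$, and Lemma \ref{lem:exist} gives stationarity.

The last assertion also gives $\mathrm{Cov}(Y_0,Y_n)=O((\log n)^{-4})$. Let $H_u=\sum_{j>u}\varphi_jY_{n+u-j}$. Separating pairs of lags at distance less than $\sqrt u$ from the other pairs, we get
\[
\mathrm{Var}(H_u)\le C\sqrt u\sum_{j>u}\varphi_j^2+Cr_u^2(\log u)^{-4},
\]
which is summable in $u$. Take two stationary copies with independent pasts, and let $p\ge l$. They can be coupled to agree on $[n,n+p)$ with probability tending to one as $n\to\infty$. Along a common continuation, their predictors then differ by $H_u-H'_u$, $u\ge p$. By Lemma \ref{lem:LR}(b), they can be kept together forever, except with probability $C(\sum_{u\ge p}\mathrm{Var}\,H_u)^{1/2}$. Letting $n\to\infty$ and then $p\to\infty$ proves absolute regularity.
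\end{proof}

\section{Spontaneous Seasonality}
\label{sec:season}
\subsection{The Main Result}

\begin{assumption}
\label{as:link}
(a) $\mathcal A$ is Lipschitz, nondecreasing and nonconstant.\\
(b) The frequency $\omega$ satisfies $|1-e^{in\omega}|\ge c\,n^{-2}$ for all $n\ge1$.
\end{assumption}
Part (a) covers the identity and, after rescaling, the truncated logit of \cite{LA24}. Part (b) holds for almost every $\omega$. Denote $\rho=e^{i\omega}$.

\begin{theorem}
\label{th:season}
There is an absolute constant $a_0$ with the following property. Let Assumptions \ref{as:W} and \ref{as:link} hold, and fix $\tau$, $\varphi_0$ and $\beta_0,\dots,\beta_q$.\\
(a) There are coefficients $\varphi_j=O(j^{-3/2}(\log j)^{a_0})$ and $m_\infty>0$ such that, for every stationary solution, the spectral measure of $\{Y_t\}$ has an atom of mass $m_\infty^2$ at $\omega$. In particular, no stationary solution is weakly mixing.\\
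(b) For the model without an exogenous variable, there are coefficients with the same decay for which there is a continuum of ergodic stationary solutions.
\end{theorem}

\begin{remark}
We do not close the gap between $1/2$ and $a_0$. The following heuristic suggests that $1/2$ is the true value. After linearization, the phase of the cycle is a weighted average of its past values plus noise, as in \cite{HS}. If the weights have tails $n^{-1/2}(\log n)^a$, the variance of the phase stays bounded exactly when $a>1/2$.
\end{remark}

\subsection{The Design of the Coefficients}
A model of finite order is a Markov chain. Its state $\xi_t$ consists of the recent values of $X$ and $W$, and always includes $X_{t-1}$. \emph{Forcing} it by $z\in\mathbb C$ means adding $\re(\rho^tz)$ to $\eta_t$. We identify $\mathbb C$ with $\mathbb R^2$.

\begin{definition}
\label{def:amp}
Let $K\in\mathbb C\setminus\{0\}$, $T\in\mathbb N$ and $0<m\le1$. A model of finite order is a \emph{$(K,T,m)$-amplifier} if the following hold.\\
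(a) Under each forcing with $|z|\le4|K|$, the laws of $\xi_T$ from any two initial states are within $1/2$ in total variation.\\
(b) Let $g(r)=\lim_n n^{-1}\sum_{t<n}\rho^{-t}\E Y_t$ under the forcing $Kr$, $0\le r\le4$. Then
\[
g(m)=m,\qquad \re g(r)\ge\tfrac32r\ \text{ on }[0,m/2],\qquad |g'(r)|\le\tfrac12\ \text{ on }[m/2,4].
\]
\end{definition}

Let $\bm S$ be the limiting covariance matrix of $n^{-1/2}\sum_{t<n}\rho^{-t}Y_t$ under the forcing $Km$. Appendix 3 shows that these limits exist and that $g$ is smooth. Define
\begin{equation}
\label{eq:D}
\bm v=\frac1m\Big(\frac{\im g'(m)}{1-\re g'(m)},\,1\Big)^{T},\qquad
D=\frac{\bm v^T\bm S\bm v}{2T},\qquad \mathcal E=m^4|K|^2TD .
\end{equation}
The number $\mathcal E$ measures the phase noise of the amplifier in units of its input.

We feed a slow average of the output back into the predictor. The new model oscillates by itself, and a much weaker forcing fixes its phase. The essential point is that $\mathcal E$ hardly increases in this step.

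\begin{proposition}
\label{pr:step}
There is an absolute constant $C_0\ge3$ such that the following holds for fixed $C_*,m_*>0$ and all sufficiently large $\kappa$. Consider a $(K,T,m)$-amplifier with
\begin{equation}
\label{eq:hyp}
\sum_{j\ge1}|\varphi_j|+4|K|\le C_*,\qquad m\ge m_*,\qquad \mathcal E\le C_*,\qquad |K|^2T\le\kappa^5 .
\end{equation}
Put $N=\kappa^{C_0}$, $\eps=1/(NT)$ and $p=\lceil\sqrt N/\eps\rceil$. For a suitable real $\nu$ with $|\nu|\le N^{-1/2}$, add $\re(K\rho^tV_t)$ to the predictor, where
\begin{equation}
\label{eq:V}
V_t=\eps\sum_{j=1}^p(1-\eps-i\eps\nu)^{j-1}\rho^{\,j-t}Y_{t-j}.
\end{equation}
(a) The new model is a $(K',T',m')$-amplifier with
\[
|K'|\le|K|/2,\quad T'\ge NT,\quad |m'-m|\le C/\kappa,\quad \mathcal E'\le(1+1/\kappa)\mathcal E,\quad |K'|^2T'\le\kappa^5 .
\]
(b) Suppose a process on $\mathbb Z$ follows the new model with a further term $\re(K\rho^t\zeta_t)$ in its predictor. Suppose $\zeta_t$ is $\F_t$-measurable, $|\zeta_t|\le4|K'/K|$ and $|\zeta_{t+1}-\zeta_t|\le|K'/K|/T'$. Then $\E(|V_t|-m)^2\le N^{-1/2}$.
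\end{proposition}
The proof is in Appendices 3 and 4. Note that $|V_t|\le2$ and $|V_{t+1}-V_t|\le5\eps$. The added term is a time-invariant linear filter whose coefficients have absolute sum at most $2|K|$.

We use the following elementary fact twice.

\begin{lemma}
\label{lem:shape}
Let $G\in C^1[0,\infty)$ satisfy $G(0)=0$, $G'>0$, $G(\infty)=m$ and $xG'(x)\to0$. For large $\kappa$, the function $g_0(r)=G(\kappa r)$ satisfies $g_0(r)\ge7r/4$ on $[0,0.55m]$ and $|g_0'|\le1/4$ on $[m/3,\infty)$.
\end{lemma}
\begin{proof}
Choose $x_0$ with $G(x_0)=0.97m$. The first bound is immediate when $\kappa r\ge x_0$. Otherwise it follows from $G(x)\ge cx$ on $[0,x_0]$. For the second bound, write $g_0'(r)=\kappa rG'(\kappa r)/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:season}]
(a) Start with $\varphi_j=0$ for all $j\ge1$. The derivative of $\int\mathcal A\,dQ_\eta$ equals $\tau\mu(1-\mu)\mathrm{Cov}(\mathcal A(X),\mathrm{logit}\,X)$, which is positive. Comparison with $\mathcal A(x)=x$ bounds it by $\mathrm{Lip}(\mathcal A)\mu(1-\mu)$. Let $F(h)$ be the stationary mean of $Y_t$ when the constant $h$ is added to the predictor. Then $0<F'(h)\le Ce^{-|h|}$.

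The response to a forcing $x\ge0$ is
\[
G(x)=\frac1{2\pi}\int_0^{2\pi}F(x\cos\theta)\cos\theta\,d\theta .
\]
By dominated convergence, $G$ satisfies the conditions of Lemma \ref{lem:shape}. For large real $K_1$, the function $G(K_1r)$ has a fixed point $m_1$ near $G(\infty)$. Uniform ergodicity of $W$ provides $T_1$. So the starting model is a $(K_1,T_1,m_1)$-amplifier.

Set $C_*=\max(4K_1,2\mathcal E_1)$, $m_*=m_1/2$ and $\kappa_k=(k+k_0)^2$. For large $k_0$, we can apply Proposition \ref{pr:step} repeatedly, because $\sum_k1/\kappa_k$ is small and (\ref{eq:hyp}) is preserved. Moreover, $m_k\to m_\infty\ge m_*$. Let $\varphi_j$ be the sum of all coefficients added at lag $j$.

Step $k$ adds coefficients of size at most $|K_k|\eps_k\le T_k^{-3/2}$, at lags up to $p_k\le N_k^2T_k$. Given $j>p_1$, let $k$ be the first index with $p_k\ge j$. Then $j>T_{k-1}\ge2^{k-2}$, and
\[
|\varphi_j|\le2T_k^{-3/2}\le2N_k^3j^{-3/2}=O\big(j^{-3/2}(\log j)^{6C_0}\big).
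\]
We take $a_0=6C_0$.

For any stationary solution, Proposition \ref{pr:step}(b) applies at step $k$ with $\zeta_t=\sum_{i>k}K_iV_t^{(i)}/K_k$. Hence $|V_0^{(k)}|\to m_\infty$ in $L^2$. The transfer function of the filter $\rho^tV_t^{(k)}$ is bounded by $2$. It tends to $1$ at $\omega$ and to $0$ at every other frequency. So $V_0^{(k)}$ converges in $L^2$ to the spectral component of $Y_0$ at $\omega$, namely
\[
\Xi=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\rho^jY_{-j}.
\]
Thus $|\Xi|=m_\infty$ almost surely, which proves (a).

(b) Take a stationary solution of the model in (a). The shift multiplies $\Xi$ by $\rho$, so $\arg\Xi$ is uniform. Let $P_\theta$ be the conditional law given $\arg\Xi=\theta$. Since $\Xi$ is determined by the remote past, almost every $P_\theta$ is a solution. Its shift is $P_{\theta+\omega}$.

Consider the model with coefficient $\varphi_j$ at lag $2j$ and zero at odd lags. Fix $\Delta$, draw $(X',X'')$ from $\int P_\theta\otimes P_{\theta+\Delta}\,d\theta/2\pi$, and put $X_{2t}=X'_t$ and $X_{2t+1}=X''_t$. This is a solution that is invariant under two shifts. Averaging it with its shift gives a stationary solution.

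One shift changes the phase difference from $\Delta$ to $\omega-\Delta$. Hence $\cos(\Delta-\omega/2)$ is an invariant function of the path, and we can give it any value in $[-1,1]$. Invariant events belong to the remote past up to null sets, so almost all ergodic components are again solutions. This gives an ergodic solution for each value.
\end{proof}

\section{Consequences for Sequential Change-point Detection}
\label{sec:monitor}
The procedure of \cite{LA25} uses the in-control CDF $F_0$. Its threshold is computed from
\[
\Gamma(x,z)=\sum_{t\in\mathbb Z}\mathrm{Cov}\big(\mathbf 1(X_0\le x),\mathbf 1(X_t\le z)\big).
\]

\begin{proposition}
(a) Under Assumptions \ref{as:W} and \ref{as:decay}, the model determines $F_0$, and the empirical CDF converges to it uniformly almost surely.\\
(b) For every stationary solution in Theorem \ref{th:season}(a), there is an interval of $x$ on which the terms of $\Gamma(x,x)$ do not tend to zero.
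\end{proposition}
\begin{proof}
Part (a) follows from uniqueness and ergodicity. For (b), we have $\E\Xi=0$, $\E Y_0\bar\Xi=m_\infty^2$ and $Y_0=\mathcal A(1)-\int\mathbf 1(X_0\le x)\,d\mathcal A(x)$. So the continuous function $x\mapsto\E[\mathbf 1(X_0\le x)\bar\Xi]$ is nonzero on an interval. For such $x$, the indicator process has a spectral atom at $\omega$.
\end{proof}

In case (b), the threshold is undefined, although every finite truncation of the model is geometrically ergodic. In case (a), the forgetting bound of Theorem \ref{th:unique} is uniform over all truncations. We do not prove a limit law for the detector under Assumption \ref{as:decay}.

\newpage
\section*{Appendix}
\subsection*{Appendix 1. Proof of Lemma \ref{lem:info}}
Lags larger than $L$ play no role, so we set their coefficients to zero. Then $|\varphi_j|\le\Lambda j^{-3/2}$ with $\Lambda=Ck^a$. Put $Y_t=0$ outside $[0,L)$. The observations before $t$ affect $X_{[t,L)}$ only through the vector
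\[
H^{(t)}=\Big(\sum_{j\ge1}\varphi_{u+j}Y_{t-j}\Big)_{0\le u<L},\qquad \|H^{(t)}\|^2\le C\Lambda^2k .
\]
We first show that these vectors are close on average to a space of small dimension. Define
\[
h_u(\lambda)=\sum_{j\ge1}\varphi_{u+j}e^{-ij\lambda},\qquad
\mu(d\lambda)=\frac1{2\pi L}\E\Big|\sum_tY_te^{-it\lambda}\Big|^2d\lambda .
\]
The measure $\mu$ has mass at most one. For any orthogonal projection $\Pi$, Parseval's identity gives
\begin{equation}
\label{eq:pars}
\frac1L\sum_{t<L}\E\|(I-\Pi)H^{(t)}\|^2\le\int\|(I-\Pi)h(\lambda)\|^2\mu(d\lambda).
\end{equation}

Divide the circle into $J=\lceil\Lambda\sqrt k\rceil$ arcs, each of mass at most $1/J$. Let arc $i$ have length $\ell_i$ and contain the point $\lambda_i$. Let $\Pi$ project onto the span of the real and imaginary parts of the $J$ vectors
\[
\big(h_u(\lambda_i)\mathbf 1\{(u+1)\ell_i\le1\}\big)_{u}.
\]
For $\lambda$ in arc $i$, we approximate $h(\lambda)$ by the $i$th vector. We have
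\[
|h_u(\lambda)-h_u(\lambda_i)|\le\Lambda\sum_jj^{-3/2}\min(2,j\ell_i)\le C\Lambda\sqrt{\ell_i}.
\]
So the coordinates with $(u+1)\ell_i\le1$ contribute at most $C\Lambda^2$ to (\ref{eq:pars}).

For the other coordinates, let $\mu_u$ be the restriction of $\mu$ to the arcs longer than $1/(u+1)$. It gives mass at most $2/J$ to every arc of length $1/(u+1)$. We use the large sieve \cite{Mont} in the following form. If a measure gives mass at most $w$ to every arc of length $1/R$, and $j$ runs over $R$ consecutive integers, then the integral of $|\sum_jc_je^{ij\lambda}|^2$ is at most $CwR\sum_j|c_j|^2$.

Apply this to the part of $h_u$ with $R\le u+j<2R$, for $R=2^i(u+1)$. Its squared norm in $L^2(\mu_u)$ is at most $C\Lambda^2/(JR)$. Minkowski's inequality gives $\int|h_u|^2d\mu_u\le C\Lambda^2/(J(u+1))$. Summing over $u$, we see that (\ref{eq:pars}) is at most $C\Lambda^2(1+k/J)\le CJ$.

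Round the coordinates of $\Pi H^{(t)}$ in an orthonormal basis to integers, and call the result $\hat H$. It is a function of $X_{[0,t)}$ with entropy at most $CJ\log k$. Also,
\[
\mathcal I(X_{[0,t)};X_{[t,L)})\le\mathrm{Ent}(\hat H)+\mathcal I(X_{[0,t)};X_{[t,L)}\mid\hat H).
\]
The last term is at most the expected divergence from the law of $X_{[t,L)}$ given $\F_t$ to any law determined by $\hat H$. Choose the chain driven by $\hat H$ in place of $H^{(t)}$, with its entries clipped to $[-r_0,r_0]$. Lemma \ref{lem:LR}(b) bounds the last term by $C\E\|H^{(t)}-\hat H\|^2$. The average of this over $t$ is at most $CJ$. \qed

\subsection*{Appendix 2. Proof of Proposition \ref{pr:infl}}
Suppose the proposition is false. Then there is a sequence of examples with $k\to\infty$ in which the left side exceeds $n^{-1/2}k^{-A}$. All limits below are along this sequence. We first find a window on which $M_t$ fluctuates like a random walk over many scales. We then show that this is impossible at one of those scales.

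\subsubsection*{Step 1. A window with a nearly constant fluctuation rate}
For an interval $B$, put $q_B=(|B|^{-1}\sum_{t\in B}d_t^2)^{1/2}$. Let $s_j$ be the average of $\E q_B^{3/2}$ over the dyadic intervals of length $2^j$ in $[0,n)$. By concavity and $\sum_t\E d_t^2\le1$,
\[
n^{-3/4}k^{-3A/2}\le s_0\le s_1\le\dots\le s_k\le n^{-3/4}.
\]
Put $b=\lfloor k/(\log k)^2\rfloor$. There is a $j$ with $s_{j+b}=(1+o(1))s_j$.

Let $B$ be dyadic of length $2^{j+b}$, and let $I$ run over its dyadic subintervals of length $2^j$. For $x\ge0$ we have $1+\frac34(x^2-1)-x^{3/2}\ge c(x-1)^2$. Taking $x=q_I/q_B$ gives
\[
\avg_I(q_I-q_B)^2\le Cq_B^{1/2}\big(q_B^{3/2}-\avg_Iq_I^{3/2}\big).
\]
By H\"older's inequality, $\avg_B\E\avg_I|q_I-q_B|^{3/2}=o(s_j)$. The same holds with the two halves of $B$ in place of the intervals $I$.

Denote the first half by $B'$ and the second by $B''=[t_0,t_0+L)$. The variable $w=q_{B'}$ is $\F_{t_0}$-measurable, and $\avg_B\E w^{3/2}\sim s_j$. Define
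\[
\Psi=\avg_{I\subset B''}|q_I-w|^{3/2}+|q_{B''}-w|^{3/2}+k^{-2A}\sum_{i\ge0}2^{-i/4}q_{[t_0,t_0+2^iL)}^{3/2}.
\]
Counting overlaps gives $\avg_B\E q^2_{[t_0,t_0+2^iL)}\le2/n$. Hence $\avg_B\E\Psi=o(s_j)$. We can therefore choose $B$ and a history before $t_0$ for which $w>0$ and $\E(\Psi\mid\F_{t_0})=o(w^{3/2})$. Condition on this history and move $t_0$ to $0$. From now on, $w$ is a constant.

Let $s$ be an independent uniform integer in $[0,L/4)$. All norms below include the average over $s$. Burkholder's inequality and concavity give
\begin{equation}
\label{eq:up}
\|M_{s+u+R}-M_{s+u}\|_{3/2}\le
\begin{cases}
Cw\sqrt R,& u+R\le3L/4,\\
Ck^{2A}w\sqrt R\,(R/L)^{1/6},& R\ge L/4,\ u\le2R.
\end{cases}
\end{equation}
If $2^{j+3}\le\ell\le L/4$, the first term of $\Psi$ gives $\E q_{[s,s+\ell)}\ge cw$. The lower Burkholder inequality then gives $\|M_{s+\ell}-M_s\|_{5/4}\ge cw\sqrt\ell$. Interpolating with (\ref{eq:up}), we obtain
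\begin{equation}
\label{eq:low}
\E|M_{s+\ell}-M_s|\ge cw\sqrt\ell .
\end{equation}

\subsubsection*{Step 2. A scale at which little is remembered}
For an integer $\ell_0$, put $\ell=k^3\ell_0$ and
\begin{align*}
\sigma^2&=\avg_{0\le t<L}\E\big(\E(Y_t\mid\F_{t-\ell_0})-\E(Y_t\mid\F_{t-2\ell})\big)^2,\\
\mathcal J&=\avg_{0\le t<L}\mathcal I\big(X_{[t-2\ell,t-\ell_0)};X_{[t,L)}\mid\F_{t-2\ell}\big).
\end{align*}
There are at least $ck/(\log k)^3$ disjoint ranges $[\ell_0,2\ell]$ inside $[2^j,2^{-b/2}L]$. By orthogonality, the corresponding values of $\sigma^2$ sum to at most one. By the chain rule and Lemma \ref{lem:info}, the values of $\mathcal J$ sum to at most $Ck^{a+1/2}\log k$. We fix a range with
\begin{equation}
\label{eq:scale}
\sigma^2\le C(\log k)^3/k,\qquad \mathcal J\le Ck^{a-1/2}(\log k)^4=o(1).
\end{equation}

\subsubsection*{Step 3. Two continuations}
Take two copies of the chain that agree before $s$ and are conditionally independent on $[s,s+\ell)$. By Jensen's inequality and (\ref{eq:low}),
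\begin{equation}
\label{eq:low2}
\E|M_{s+\ell}-M'_{s+\ell}|\ge cw\sqrt\ell .
\end{equation}
Put $t=s+\ell+\ell_0$. By the chain rule and Pinsker's inequality, the laws of $X_{[t,L)}$ given $\F_{s+\ell}$ and given $\F_s$ are at mean distance at most $C\sqrt{\mathcal J}$. We can thus continue the copies, each with its correct law, so that they agree on $[t,L)$ with probability $1-o(1)$.

Put $R_0=k^2\ell_0$ and $t_1=t+R_0$. When the copies agree on $[t,t_1)$, their driving sequences from $t_1$ on differ at time $t+R$ by
\[
\delta_R=\sum_{s\le v<t}\varphi_{t+R-v}(Y_v-Y'_v),\qquad R\ge R_0 .
\]
To estimate this sum, write $Y_v-\E(Y_v\mid\F_s)=A_v+B_v$, where $A_v=Y_v-\E(Y_v\mid\F_{\max(s,v-\ell_0)})$. The $A_v$ are bounded and are orthogonal at distances larger than $\ell_0$. For fixed $v-s$, we have $\|B_v\|_2\le2\sigma$. Both copies have the same conditional means given $\F_s$. Hence
\begin{align*}
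\|\delta_R\|_2&\le C\sigma\sum_v|\varphi_{t+R-v}|+C\Big(\ell_0\sum_v\varphi_{t+R-v}^2\Big)^{1/2}\\
&\le C(\sigma+k^{-1})(k+\log R)^aR^{-1/2}\min(1,\ell/R).
\end{align*}
Let $R$ run over $R_0,2R_0,4R_0,\dots$, and put $\Delta_R=(\sum_{R\le u<2R}\delta_u^2)^{1/2}$. Then
\begin{equation}
\label{eq:Delta}
\E\Delta_R\le C(\sigma+k^{-1})(k+\log R)^a\min(1,\ell/R).
\end{equation}
Only $O(\log k)$ values of $R$ are smaller than $\ell$. Since $a<1/2$, (\ref{eq:scale}) gives $\E\sum_R\Delta_R=o(1)$.

\subsubsection*{Step 4. The contradiction}
The function $f$ depends only on observations after $t_1$. So $M'_{t_1}-M_{t_1}$ is the conditional covariance, under the first copy, of $f$ and the likelihood ratio $Z$ of the two futures. Expand this covariance into products of increments of $M$ and $Z$ over the intervals $[t+R,t+2R)$. On the event that the copies agree on $[t,t_1)$ and $\sum_R\Delta_R\le c$, H\"older's inequality and Lemma \ref{lem:LR}(c) give
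\[
|M'_{t_1}-M_{t_1}|\le C\sum_R\Delta_R\Gamma_R,\qquad
\Gamma_R=\E\big(|M_{t+2R}-M_{t+R}|^{3/2}\mid\F_{t_1}\big)^{2/3}.
\]
By (\ref{eq:up}) and (\ref{eq:Delta}),
\[
\frac{\E\Delta_R\,\E\Gamma_R}{w\sqrt\ell}\le
\begin{cases}
o(1)\min(R/\ell,\ell/R)^{1/2},&R\le L/4,\\
Ck^{2A}(k+\log R)^a(\ell/R)^{1/2}(R/L)^{1/6},&R>L/4.
\end{cases}
\]
Since $\ell/L\le2^{-b/2}$, the square roots of these bounds have sum $o(1)$. Moreover,
\[
\E\Big(\sum_R\Delta_R\Gamma_R\Big)^{1/2}\le\sum_R(\E\Delta_R\,\E\Gamma_R)^{1/2}.
\]
Therefore $M'_{t_1}-M_{t_1}=o_p(w\sqrt\ell)$.

By (\ref{eq:up}), each martingale moves by $O_p(w\sqrt{\ell/k})$ between $s+\ell$ and $t_1$. It follows that $(M_{s+\ell}-M'_{s+\ell})/(w\sqrt\ell)$ tends to zero in probability. This ratio is bounded in $L^{3/2}$ by (\ref{eq:up}), so it tends to zero in $L^1$. This contradicts (\ref{eq:low2}). \qed

\subsection*{Appendix 3. Averaging Lemmas for Proposition \ref{pr:step}}
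Fix an amplifier satisfying (\ref{eq:hyp}). We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le\kappa^Cy$ for all large $\kappa$, with an absolute exponent that does not depend on $C_0$. Only finitely many exponents occur. We choose $C_0$ last, so that each fixed negative power of $N$ below dominates them.

Let $\bm x=(\xi,\vartheta)$, where $\vartheta$ is an angle, and let $\bm x_t=(\xi_t,\omega t)$. For $|u|\le4$, the \emph{frozen chain} updates $\xi$ with $\re(e^{i\vartheta}Ku)$ added to the predictor, and replaces $\vartheta$ by $\vartheta+\omega$. Denote its transition operator by $P$. A function $F(\bm x,u)$ has \emph{size} $B$ if it and each of its derivatives in $(\vartheta,u)$ are uniformly $O^*(B)$. The exponent may depend on the order of the derivative.

\begin{alemma}
\label{lem:poisson}
If $F$ has size $B$, there are $\bar F(u)$ of size $B$ and $\chi=\mathcal SF$ of size $TB$ with $\chi-P\chi=F-\bar F$. Here $\bar F(u)$ is the mean of $F$ under the invariant law of the frozen chain. Only Definition \ref{def:amp}(a) and $|K|^2T\le\kappa^5$ are needed.
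\end{alemma}
\begin{proof}
Over $t$ steps, each derivative of the added terms has $\ell^2$ norm at most $C|K|\sqrt t\lesssim\sqrt{t/T}$. By Lemma \ref{lem:LR}(c), the derivatives of order $j$ of $F_t=P^tF(\xi,\vartheta-t\omega,u)$ are $O^*(B(1+t/T)^{j/2})$.

Definition \ref{def:amp}(a) gives $F_t(\xi,\cdot)-F_{t'}(\xi',\cdot)\lesssim B2^{-t/T}$ for $t\le t'\le t+T$. The Landau--Kolmogorov interpolation inequalities give exponential decay in $t/T$ for each derivative as well. So $F_t$ converges in this sense to a function $F_\infty(\vartheta,u)$ of size $B$. Let $\bar F$ be its average over $\vartheta$.

By Assumption \ref{as:link}(b), Fourier series give a solution of $\psi(\vartheta)-\psi(\vartheta+\omega)=F_\infty-\bar F$ with mean zero and size $B$. Take
\[
\chi=\psi+\sum_{t\ge0}\big(P^tF-F_\infty(\vartheta+t\omega,u)\big).\qedhere
\]
\end{proof}

Define $H$ by $H(\bm x_{t+1},u)=\rho^{-t}Y_t-u$, with $\rho^{-t}$ read from the angle coordinate. Put $b=\overline{PH}$ and $\chi_1=\mathcal S(PH)$. Further, put
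\[
F_2=P[(D_u\chi_1)H],\qquad F_3=P[HH^T+H\chi_1^T+\chi_1H^T],\qquad b_1=\bar F_2/T,\qquad\Sigma=\bar F_3/T .
\]
Then $b$, $b_1$ and $\Sigma$ have size one. The substitution $(\vartheta,u)\mapsto(\vartheta-\theta,e^{i\theta}u)$ preserves $P$ and rotates $H$. So all three are equivariant under rotations. In particular,
\[
b(re^{i\theta})=e^{i\theta}(g(r)-r).
\]

\begin{alemma}
\label{lem:cov}
Suppose $b(u)=0$. Then $T\Sigma(u)$ is the limiting covariance matrix of $n^{-1/2}\sum_{t<n}\rho^{-t}Y_t$ under the forcing $Ku$, and $\|\Sigma(u)\|\le C$. Moreover, $\operatorname{tr}\Sigma(0)\gtrsim1$ and $1\lesssim D\le C$.
\end{alemma}
\begin{proof}
The terms $H(\bm x_{t+1})+\chi_1(\bm x_{t+1})-\chi_1(\bm x_t)$ are martingale differences with invariant covariance $\bar F_3$. Applying Lemma \ref{lem:poisson} to their conditional covariance identifies the limit. Definition \ref{def:amp}(a) gives $|\mathrm{Cov}(Y_s,Y_t)|\le C2^{-|t-s|/T}$, and hence the upper bounds.

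Differentiate $\E\sum_{t<n}H(\bm x_{t+1},u)=nb+\chi_1-P^n\chi_1$ in $u$. The derivative of $\E\sum_{t<n}\rho^{-t}Y_t$ is $n(I+D_ub)+O(\sqrt n)$ as $n\to\infty$. The score for $u$ has variance at most $C|K|^2n$. For unit vectors $e,e'$, the Cauchy--Schwarz inequality therefore gives
\[
|e^T(I+D_ub)e'|^2\le C|K|^2T\,e^T\Sigma e .
\]
At $u=0$, use $\re g'(0)\ge3/2$. At $u=m$, take $e=\bm v/|\bm v|$ and $e'=(0,1)^T$, for which $(D_ub)e'=0$.
\end{proof}

In the next two lemmas, the term $\re(\rho^tKU_t)$ is added to the predictor of the amplifier. We assume that $U_t$ and $e_t$ are $\F_t$-measurable, $|U_t|\le3$, $e_t\lesssim1/N$, and
\begin{equation}
\label{eq:U}
U_{t+1}-U_t=\eps\big(\rho^{-t}Y_t-U_t+e_t+O^*(N^{-2})\big).
\end{equation}
We call $\eps t$ the \emph{slow time}. Define
\[
\mathcal Lf=(b+e_t)\cdot\nabla f+N^{-1}\big(b_1\cdot\nabla f+\tfrac12\Sigma:\nabla^2f\big),
\]
where the colon denotes the trace inner product.

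\begin{alemma}
\label{lem:gen}
For a smooth function $f(u)$, there is $f^\eps(\bm x,u)$, linear in $f$, with $f^\eps-f\lesssim N^{-1}|\nabla f|+N^{-2}|\nabla^2f|$ and
\[
\E\big(f^\eps(\bm x_{t+1},U_{t+1})\mid\F_t\big)-f^\eps(\bm x_t,U_t)=\eps\big(\mathcal Lf(U_t)+O^*(N^{-2}|f|_3)\big).
\]
Here $|f|_3$ bounds the derivatives of orders one to three within distance $5\eps$ of $U_t$.
\end{alemma}
\begin{proof}
Take
\[
f^\eps=f+\eps\nabla f\cdot\chi_1+\eps^2\big(\nabla f\cdot\mathcal SF_2+\tfrac12\nabla^2f:\mathcal SF_3\big).
\]
The three correctors have sizes $T$, $T^2$ and $T^2$, and $\eps T=1/N$. Expand the increment of $f^\eps$ in $U_{t+1}-U_t$, and take conditional expectations. The first order terms give
\[
\eps\nabla f\cdot(PH+P\chi_1-\chi_1+e_t)=\eps\nabla f\cdot(b+e_t).
\]
The second order terms of $f+\eps\nabla f\cdot\chi_1$ give $\eps^2(\nabla f\cdot F_2+\frac12\nabla^2f:F_3)$. The last two correctors replace $F_2$ and $F_3$ by their means. All remaining terms are $O^*((\eps N^{-2}+\eps^2T/N+\eps^3T^2)|f|_3)=O^*(\eps N^{-2}|f|_3)$.
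\end{proof}

The same proofs apply to a pair of independent copies with a common angle and slow variable $(U_t,U_t')$. For the pair, $b$ and $b_1$ act coordinatewise. When $|u|=|u'|=m$, the matrix $\Sigma$ is block diagonal, because it is a limiting covariance matrix.

Put $\delta=N^{-0.49}$. We call $\{u:||u|-m|\le\delta\}$ the \emph{band}.

\begin{alemma}
\label{lem:band}
(a) From any initial state and for $\eps t\ge\sqrt N$, we have $\E(|U_t|-m)^2\lesssim1/N$, and $U_t$ is outside the band with probability at most $N^{-5}$.\\
(b) With probability at least $1-1/N$, $U_t$ stays in the band for $\sqrt N\le\eps t\le N^2$.\\
(c) If $U_0$ is in the band, then $\E(|U_t|-m)^2\lesssim\delta^2$ for all $t\ge0$.
\end{alemma}
\begin{proof}
Let $r=|u|$, $y=r^2$, $w_1=y+\lambda/N$ and $w_2=1+N(y-m^2)^2$, where $\lambda$ is a power of $\kappa$. Put $\Omega=w_2^{300}/w_1$, and let primes denote derivatives in $y$. Then
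\[
\mathcal L\Omega=\Omega'\mathcal Ly+2N^{-1}\Omega''u^T\Sigma u,\qquad
\mathcal Ly=2b\cdot u+N^{-1}\operatorname{tr}\Sigma(u)+O^*(r/N).
\]

Suppose $r\le m/2$. Then $2b\cdot u\ge y$, $\operatorname{tr}\Sigma(u)=\operatorname{tr}\Sigma(0)+O^*(r)$ and $r/N\le N^{-1/2}(y+1/N)$. Hence $\mathcal Ly\gtrsim y+1/N$. Also $\Omega'/\Omega\le-1/w_1$ and $|\Omega''|/\Omega\le C/w_1^2$. Therefore
\[
\frac{\mathcal L\Omega}\Omega\le-\kappa^{-C}\frac{y+1/N}{w_1}+\kappa^C\frac y{\lambda w_1}.
\]
With $\lambda=2\kappa^{2C}$, this is at most $-\kappa^{-C}/(2\lambda)$.

Suppose $r\ge m/2$ and $w_2\ge2$. Then $(y-m^2)\Omega'/\Omega$ lies between $1$ and $C$. Definition \ref{def:amp}(b) gives $b\cdot u/(y-m^2)\le-c$. So $\mathcal L\Omega/\Omega\le-c+O^*(N^{-1/2}+1/w_2)$. Finally, where $w_2\lesssim1$, both $\Omega$ and $\mathcal L\Omega$ are $O^*(1)$.

These cases show that $\mathcal L\Omega\le-\kappa^{-C}\Omega+\kappa^C$, with a larger $C$. The derivatives of order $j\le3$ in $u$ are $O^*(N^{j/2}\Omega)$. So both errors in Lemma \ref{lem:gen} are $O^*(N^{-1/2}\Omega)$, and iteration gives
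\[
\E\Omega(U_t)\lesssim1+\exp(-\eps t/\kappa^C)\,\Omega(U_0).
\]
Now $w_2^{300}\le C\Omega\le N^{302}$. Jensen's inequality gives the two moment bounds. For $\eps t\ge\sqrt N$, Markov's inequality gives $P(||U_t|-m|>\delta/2)\lesssim N^{-6}$. Since $U_t$ moves by at most $5/N$ in $T$ steps, a union bound over $N^3$ times proves (b).
\end{proof}

\subsection*{Appendix 4. Proof of Proposition \ref{pr:step}}
We ignore the rounding of times to integers.

\subsubsection*{Step 1. The phase}
For $m/2\le r\le3$, define
\[
\Theta(re^{i\theta})=\theta+\int_m^r\frac{\im g(s)}{s(s-\re g(s))}\,ds .
\]
By Definition \ref{def:amp}(b), the singularity at $s=m$ is removable and the derivatives of $\Theta$ are $O^*(1)$. We have $b\cdot\nabla\Theta=0$ and $\nabla\Theta(m)=\bm v$. Write $\bm v=i\gamma$ as a complex number, so that $1/m\le|\gamma|\le2/m$.

By equivariance, $b_1\cdot\nabla\Theta+\frac12\Sigma:\nabla^2\Theta$ is constant on the circle $|u|=m$. Define $\nu$ to be this constant divided by $N$. Thus $\nu\lesssim1/N$. Put
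\[
K_0'=\frac{K\kappa D}{N\bar\gamma},\qquad d=\frac{\eps D}N .
\]
The final $K'$ will be a small rotation of $K_0'$.

Force the new model by $z$, where $|z|\le4|K_0'|$. Put $\zeta=z/K$ and $U_t=V_t+\zeta$. By (\ref{eq:V}), equation (\ref{eq:U}) holds with $e_t=\zeta-i\nu U_t$. The truncation at lag $p$ contributes only $O(\eps e^{-\sqrt N/2})$.

Write $N\zeta\bar\gamma/D=xe^{i\beta}$, where $0\le x\le4\kappa$. The term $-i\nu U_t$ cancels the constant drift of the phase. For a function $F$ on the circle and $u$ in the band, we get
\begin{equation}
\label{eq:phase}
\eps\mathcal LF(\Theta)=d\big(\mathcal GF(\Theta)+O^*(\delta)(|F'|+|F''|)\big),\qquad
\mathcal GF=F''-x\sin(\theta-\beta)F' .
\end{equation}

The invariant law $\pi$ of $\mathcal G$ has density proportional to $\phi(\theta)=e^{x\cos(\theta-\beta)}$. The equation $\mathcal GF=G-\pi(G)$ is solved by
\[
F'(\theta)=\frac1{\phi(\theta)}\Big(\int_{\beta-\pi}^\theta\phi\,(G-\pi(G))+\text{const}\Big),
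\]
with the constant chosen so that $F$ is periodic. The density is monotone on each side of $\beta$. Integrating from the nearer endpoint shows that the first term is at most $C\|G\|_\infty$. Also $\max\phi^{-1}\le C\kappa\int\phi^{-1}$. Hence we can choose $F$ with $|F|+|F'|\le C\kappa\|G\|_\infty$. If $G$ has size one, the equation shows that $F$ does too.

Apply Lemma \ref{lem:gen} to $F(\Theta)$, multiplied by a fixed radial cutoff that equals one near $m$. Average over time and use Lemma \ref{lem:band}(a). With $\Theta_t=\Theta(U_t)$, defined arbitrarily off the band, we obtain
\begin{equation}
\label{eq:stein}
\limsup_{n\to\infty}\Big|\frac1n\sum_{t<n}\E G(\Theta_t)-\pi(G)\Big|\lesssim\delta .
\end{equation}
Denote $R(x)=\pi(\cos(\theta-\beta))$. Then $R(0)=0$, and $R'(x)$ is the variance of the cosine, so $R'>0$. Laplace's method gives $1-R(x)=O(1/x)$ and $R'(x)=O(x^{-2})$.

\subsubsection*{Step 2. Bringing two copies within distance $C\delta$}
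Steps 2 to 4 couple two copies of the forced model. First run them independently. By Lemma \ref{lem:band}(b), both are in the band between slow times $\sqrt N$ and $N^2$, except with probability $2/N$.

Let $\varsigma=|\sin((\theta-\theta')/2)|$, and let $F$ solve $\mathcal GF=\cos(\theta-\beta)-R(x)$. Put
\[
f=\log\varsigma+\tfrac x2\big(F(\theta)+F(\theta')\big).
\]
A direct calculation gives
\[
(\mathcal G_\theta+\mathcal G_{\theta'})f=-\frac1{2\varsigma^2}-xR(x).
\]
Apply Lemma \ref{lem:gen} to the pair, from slow time $\sqrt N$ until $\varsigma\le\delta$ or one copy leaves the band. The error in each step is $d\,\varsigma^{-2}O^*(\delta+1/(N\delta))$. So $f^\eps$ has drift at most $-d/4$, while its range is at most $C\kappa^2$. The expected duration is thus at most $C\kappa^2/d$ steps, which is much less than $N^2$ in slow time.

With probability at least $3/4-2/N$, the copies therefore reach, within $C\kappa^2/d$ steps, two points of the band within $C\delta$ of a common point $u_0$ with $|u_0|=m$.

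\subsubsection*{Step 3. Reducing the distance to $\lambda_0=N^{-0.51}$}
Restart time at this moment, and put $s_0=N^{0.03}$. For either copy, let $\varrho_t=|U_t-u_0|$ and $\bar\varrho^2=\max_{\eps t\le s_0}\E\varrho_t^2$. Since $b(u)\lesssim||u|-m|$, Lemmas \ref{lem:gen} and \ref{lem:band}(c) give $\bar\varrho^2\lesssim\delta^2+s_0\delta\bar\varrho+s_0/N$. Hence $\bar\varrho\lesssim s_0\delta=N^{-0.46}$.

We compare $U$ with the Gaussian process
\[
d\tilde U_s=J(\tilde U_s-u_0)\,ds+N^{-1/2}\Sigma(u_0)^{1/2}dB_s,\qquad J=D_ub(u_0).
\]
The matrix $J$ is bounded, and its eigenvalues are $0$ and $\re g'(m)-1\le-1/2$. So $e^{sJ}=\Pi+O(e^{-s/2})$. Here $\Pi w$ is $m\nabla\Theta(u_0)\cdot w$ times the unit tangent vector.

Let $|f|\le1$ have derivatives of order $j$ bounded by $C_j\lambda_0^{-j}$. Put $f(s,u)=\E(f(\tilde U_{s_0})\mid\tilde U_s=u)$. Its derivatives in $u$ obey the same bounds. The backward equation gives, at $u=U_t$,
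\[
(\partial_s+\mathcal L)f\lesssim\frac{\varrho_t^2+N^{-1}}{\lambda_0}+\frac{\varrho_t}{N\lambda_0^2}.
\]
It also shows that each derivative in $s$ costs a factor $O^*(Q_t)$, where $Q_t=\varrho_t/\lambda_0+N^{0.02}$.

Apply Lemma \ref{lem:gen} to $f(\eps t,\cdot)$. Its own error is $O^*(N^{-2}\lambda_0^{-3})$ per unit of slow time. Changing the time argument adds $O^*(\eps Q_t^2+Q_t/(N\lambda_0))$. In expectation, all these terms are $O^*(N^{-0.41})$. So the expectations of $f$ under $U$ and $\tilde U$ at slow time $s_0$ differ by $O^*(N^{-0.38})$.

Up to exponentially small errors, the two Gaussian means differ by a tangent vector of length $O(\delta)$. To the same accuracy, the noise from $[0,s_0/2]$ is an independent Gaussian variable along the tangent, with variance $m^2Ds_0/N\gtrsim N^{-0.97}$. This is much larger than $\delta^2=N^{-0.98}$. Hence the expectations of $f$ for the two copies differ by $o(1)$ as $\kappa\to\infty$.

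Every $1$-Lipschitz function for the metric $\min(1,|u-u'|/\lambda_0)$ is, up to a constant, within $1/20$ of such an $f$. By Kantorovich--Rubinstein duality, there is a coupling with $|U-U'|\le\lambda_0$ at slow time $s_0$ with probability at least $3/4$.

\subsubsection*{Step 4. Exact coupling}
Restart time again. For $\ell=T\lceil\log_2N\rceil$ steps, compare both copies with the frozen chain at $u=U_0$. By Lemma \ref{lem:LR}(b), the total variation error is at most $C|K|\sqrt\ell(\lambda_0+\eps\ell)\lesssim N^{-1/2}$. By Definition \ref{def:amp}(a), we can make the states $\xi_\ell$ of the old amplifier agree, except with probability $O^*(N^{-1/2})$. We still have $|U-U'|\le2\lambda_0$.

Along a common continuation of length $t\le p$, the predictors differ by at most $C|K|(\lambda_0e^{-\eps t/2}+e^{-\sqrt N/2})$. The sum of their squared differences is $O^*(|K|^2\lambda_0^2/\eps)=O^*(N^{-0.02})$. So the next $p$ observations can be made identical with probability $1-o(1)$. The states of the new model then coincide.

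Steps 2 to 4 succeed with probability greater than $1/3$. Two attempts prove Definition \ref{def:amp}(a) for $|z|\le4|K_0'|$, with $T'=C\kappa^2/d$. In particular, $T'\ge N^2T$ and
\[
|K_0'|^2T'\le C\kappa^4m^2|K|^2TD\le C\kappa^4\le\kappa^5 .
\]

\subsubsection*{Step 5. The new response}
Let $g_1(r)$ be the response to the forcing $K_0'r$. For this forcing, $x=\kappa r$ and $\beta=0$. Summing (\ref{eq:U}) shows that the time averages of $\rho^{-t}Y_t$ and $U_t$ differ by $O^*(1/N)$. By (\ref{eq:stein}),
\[
g_1(r)=mR(\kappa r)+O^*(\delta).
\]
Step 4 allows us to apply Lemma \ref{lem:poisson} to the new model, so $g_1''\lesssim1$. By interpolation, the derivative of the error is $O^*(\delta^{1/2})$. Equivariance gives $g_1(0)=0$.

By the intermediate value theorem, there is $m'$ with $|g_1(m')|=m'$ and $|m'-m|\le C/\kappa$. We have $m'\le1$ because $|Y_t|\le1$. Rotate $K_0'$ by $-\arg g_1(m')=O^*(\delta)$ to obtain $K'$. The resulting response fixes $m'$, vanishes at zero, and is within $O^*(\delta^{1/2})$ of $mR(\kappa r)$ in $C^1[0,4]$. Lemma \ref{lem:shape} now gives Definition \ref{def:amp}(b).

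\subsubsection*{Step 6. The new noise level}
Use the forcing $K'm'$, so that $x=\kappa m'$ and $\beta\lesssim\delta$. Solve $\mathcal GF=-\sin(\theta-\beta)$. Let $f$ be $F(\Theta)$ with the radial cutoff, and let $\mathcal M_n$ be the martingale part of $f^\eps(\bm x_n,U_n)$. By (\ref{eq:U}) and (\ref{eq:phase}),
\[
\sum_{t<n}\im(\rho^{-t}Y_t)=\frac md\mathcal M_n+\sum_{t<n}E_t+\text{a term bounded in }n .
\]
Here $E_t$ is a function of $t$ and the state of the new model. Lemma \ref{lem:band}(a) gives $\|E_t\|_2\lesssim\delta$ for large $t$. By Step 4 and the covariance inequality for uniformly mixing sequences, the variance of $\sum_{t<n}E_t$ is $O^*(nT'\delta^2)$ as $n\to\infty$.

Telescoping $(f^\eps)^2$ and using (\ref{eq:stein}), we get
\[
\limsup_n n^{-1}\E\mathcal M_n^2\le2d\big(\pi(F\sin(\theta-\beta))+O^*(\delta)\big).
\]
Two integrations by parts give
\[
\pi(F\sin(\theta-\beta))=\pi(F'^2)=\pi(F')/x .
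\]
By the Cauchy--Schwarz inequality, this number is at most $x^{-2}$. Since $T'\lesssim1/d$, the new covariance matrix satisfies
\[
\bm S'_{22}\le\frac{2m^2}{d\kappa^2m'^2}\,(1+O^*(\delta)).
\]
Step 5 gives $\bm v'=(O^*(\delta^{1/2}),1/m')^T$, and Step 4 gives $\|\bm S'\|\le CT'$. Finally, $|K'|\le|K|\kappa Dm/N$. Substitution into (\ref{eq:D}) yields
\[
\mathcal E'\le\frac{m^4|K|^2D^2}{N^2d}\,(1+O^*(\delta^{1/2}))=\mathcal E\,(1+O^*(\delta^{1/2})).
\]
This completes the proof of (a).

For (b), note that $\zeta_t\lesssim1/N$ and $\zeta_{t+1}-\zeta_t\lesssim\eps N^{-2}$. So $U_t=V_t+\zeta_t$ satisfies (\ref{eq:U}) with $e_t=\zeta_t-i\nu U_t$. Lemma \ref{lem:band}(a), started sufficiently far in the past, gives $\E(|V_t|-m)^2\lesssim1/N$. \qed

\end{document}
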